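# How many bits does self-localization need? A dichotomy for sensor networks with all-to-all sporadic measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ fixed sensors drawn independently from a density that is bounded above and below on a convex region of dimension 2 or 3. Each sensor measures the signal strength of each other sensor with probability $q\in(0,1)$, under independent log-normal shadowing with known parameters. Centralized multidimensional scaling then has an error of order $N^{-1/2}$. We ask how many bits the whole network must broadcast for most sensors to locate themselves with this accuracy. When the density is known, there are two regimes, separated by a rank condition. In the plane, a number of bits independent of $N$ suffices unless the density is rotation invariant, in which case the cost lies between the orders $N/\log N$ and $N$. In space, the cost is either bounded or of order exactly $N$. For an unknown planar density satisfying an explicit generic moment condition, we give an on-line algorithm that reaches the centralized rate while only fourteen sensors broadcast, three numbers each.

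**Keywords:** Wireless sensor networks; Localization; Multidimensional scaling; Communication complexity; Received signal strength indicator

## 1. Introduction

The nodes of a wireless sensor network can locate themselves from the received signal strength indicator (RSSI) alone. Multidimensional scaling (MDS) does this from the matrix of estimated squared distances. Each node observes only one row of that matrix, so a distributed method must pay for its accuracy with messages.

Morral and Bianchi [1] proposed a distributed on-line version of MDS, and their simulations show a trade-off between accuracy and communication. At each step of their algorithm, a node uses two features of its row: the entry of the node that is awake, and the *row average*. The second feature pools the whole row and costs no message. Up to a constant, it estimates the squared distance from the node to the barycenter. This raises our question: can row averages supply the other coordinates too, or is the trade-off unavoidable?

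The answer depends on the shape of the deployment. We assume independent positions, with a density bounded above and below on a convex region, and independent measurements of all links with a common probability $q<1$. We require a fixed large fraction of the nodes to reach an error of order $N^{-1/2}$.

- If the density is known and has *full rank* (Definition 2), then a **bounded number of bits** suffices for the whole network. This covers all polygons and polyhedra, and every planar density that is not rotation invariant.
- Otherwise, **every protocol** needs order $N/\log N$ bits in the plane and order $N$ bits in space, and order $N$ bits suffice. This covers the uniform disc, ball and circular cylinder.
- In the plane, under a generic moment condition, the density **need not be known**. Fourteen short messages then suffice, and nodes need not know whose signal they measure.

Section 2 gives the model and reviews earlier work. Section 3 treats a known density, and Section 4 an unknown one. Section 5 concludes. The two longer proofs are in the appendices.

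## 2. The framework

### 2.1. Network model

The positions $z_1,z_2,\dots\in\mathbb R^p$, with $p\in\{2,3\}$, are independent with law $\mu$. The network consists of the first $N$ nodes, and $d_{ij}=|z_i-z_j|$. The law $\mu$ is carried by a convex body $\Omega$, on which its density lies between two positive constants.

We put the mean of $\mu$ at the origin and set
$$\Sigma=\int zz^T\mu(dz),\qquad b=\int |z|^2z\,\mu(dz),\qquad r_k(x)=\int|x-z|^{2k}\mu(dz).$$
Each $r_k$ is a polynomial, and $r_1(x)=|x|^2+\operatorname{tr}\Sigma$. A bound $R$ on the diameter of $\Omega$ is known, and $\mathbb B\supset\Omega$ is the closed ball of radius $R$ about the origin.

### 2.2. Received signal model

We use the sporadic log-normal model of [1], with a common link probability $q\in(0,1)$. At time $t$, node $i$ measures the RSSI of node $j\ne i$ if $A_{ij}(t)=1$, where $A_{ij}(t)$ is Bernoulli with parameter $q$. After a known affine change of variable, the measurement is
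$$\hat\ell_{ij}(t)=\ln d_{ij}+s\,\xi_{ij}(t),\qquad s=\frac{\sigma\ln 10}{10\eta}>0.$$
Here $\eta$ is the path-loss exponent, $\sigma$ is the standard deviation of the shadowing, and $\xi_{ij}(t)$ is standard Gaussian. All the $A_{ij}(t)$ and $\xi_{ij}(t)$, indexed by ordered pairs, are independent of each other and of the positions.

Set $S^{(k)}_{ii}(t)=0$ and
$$S^{(k)}_{ij}(t)=\frac{A_{ij}(t)}q\,e^{2k\hat\ell_{ij}(t)-2k^2s^2},\qquad y_{i,k}(n)=\frac1{nN}\sum_{t\le n}\sum_{j}S^{(k)}_{ij}(t).$$
The row average of [1] corresponds to $k=1$. Given the positions, $S^{(k)}_{ij}(t)$ has mean $d_{ij}^{2k}$ and second moment $q^{-1}e^{4k^2s^2}d_{ij}^{4k}$. By independence,
$$\mathbb E\Big[\Big|y_{i,k}(n)-\frac1N\sum_jd_{ij}^{2k}\Big|^2\,\Big|\,z\Big]\le\frac {C_k}{nN},\qquad \mathbb E\,|y_{i,k}(1)-r_k(z_i)|^2\le \frac {C_k}N. \tag{1}$$

### 2.3. Communication model

Nodes broadcast bits, which all nodes receive without error. The choice of the next speaker may depend on the previous bits, and shared randomness is allowed. At the end, node $i$ computes an estimate $\hat z_i\in\mathbb B$ from the transcript and from its own measurements, labelled by sender. The packets on which the RSSI is measured are not counted, and their schedule does not depend on the data.

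**Definition 1 (Communication cost).** Fix $\alpha\in(0,1/4]$. A protocol has *accuracy* $\varepsilon$ if, for some random isometry $T$,
$$\frac1N\sum_{i=1}^N\mathbb P\big(|\hat z_i-Tz_i|>\varepsilon\big)\le\alpha .$$
We write $B_N(\varepsilon)$ for the least worst-case total number of bits of such a protocol, when it uses the measurements of a single time $t=1$.

Unless stated otherwise, the positive constants $c,C$ depend only on $\mu,R,q,s,\alpha$.

### 2.4. Overview of related work

**Centralized methods:** MDS-based localization goes back to [2]. Vishwanath and Arias-Castro [3] prove that classical MDS has a root-mean-square error of order at most $N^{-1/2}$ under general noise, including centered multiplicative noise. We call this the centralized rate. It becomes $(nN)^{-1/2}$ after averaging over $n$ time steps.

**Distributed methods:** The algorithms of [1, 4, 5, 6] improve their estimates through repeated exchanges. Landmark MDS [7] locates all nodes from a subset of them, and our Algorithm 1 is a quantized variant of this idea. We know of no earlier protocol that reaches the centralized rate with a bounded number of messages, and of no earlier lower bound on $B_N$.

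**Unlabeled distances:** The $r_k(x)$ are the even moments of the *distance profile* of $x$, that is, the law of $|x-z|$. Profiles have been used to compare shapes and to match point clouds [8, 9, 10]. Generic configurations are determined by their exact unlabeled distances [11]. Here every distance carries a noise of order one, and the profiles stay at the nodes.

**Lower bounds:** Fisher information under communication constraints is studied in [12, 13]. See also [14] for correlation estimation and [15] for compression in localization. In [12, 13], the estimator sees only compressed data, whereas our nodes keep their entire rows. Our proof compares a noisy channel with an erasure channel one coordinate at a time, an idea used for mutual information in [16, 17].

## 3. Localization with a known deployment law

### 3.1. The rank of a deployment

**Definition 2 (Rank).** The law $\mu$ has *full rank* if the gradients $\nabla r_k(x)$, $k\ge1$, span $\mathbb R^p$ at some point $x$. Otherwise it is *deficient*.

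If $\mu$ is deficient, linear algebra over the field $\mathbb R(x)$ gives a nonzero polynomial vector field $V$ such that
$$V\cdot\nabla r_k=0\quad\text{for all }k. \tag{2}$$
A compactly supported law is determined by its moments. Hence the distance profile is constant along the integral curves of $V$.

**Lemma 1.**

1. For $p=2$, $\mu$ is deficient if and only if it is invariant under all rotations about the origin.
2. For $p=3$, $\mu$ is deficient if it is invariant under all rotations about some axis.
3. If $\Omega$ is a polytope, then $\mu$ has full rank.

*Proof.* For $p=2$, since $\nabla r_1=2x$, deficiency means that every $r_k$ is radial. In complex notation,
$$r_k(x)=\sum_{0\le j,l\le k}(-1)^{j+l}\binom kj\binom kl\,m_{jl}\,x^{k-j}\bar x^{\,k-l},\qquad m_{jl}=\int z^j\bar z^{\,l}\mu(dz). \tag{3}$$
So deficiency means that $m_{jl}=0$ for all $j\ne l$, which is rotation invariance.

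In the second case, the generator of the rotations satisfies (2).

In the third case, suppose that $V$ satisfies (2). The largest distance from $x$ to $\Omega$ is then constant along the integral curves of $V$. For each vertex $v$, this distance equals $|x-v|$ on a nonempty open subset of $\mathbb R^p$. The polynomial $V(x)\cdot(x-v)$ therefore vanishes identically. Differences of vertices span $\mathbb R^p$, so $V=0$. ∎

### 3.2. Preliminaries: constructing a coarse map

Write $S_{ij}=S_{ij}^{(1)}(1)$. Let $\mathcal L$ be a set of $L$ nodes disjoint from $\{1,\dots,p+1\}$. In this subsection, a bar denotes an average over $\mathcal L$. The symbol $\langle\cdot\rangle$ denotes unbiased random rounding of each coordinate to a neighboring integer. Integers are sent in unary, with a sign.

> **Algorithm 1: Coarse map**
>
> 1. Each $j\in\mathcal L$ broadcasts $u_j=\langle(S_{ja}-S_{j,p+1})_{a\le p}\rangle$.
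> 2. Each node $i$ computes $v_i=-\frac1{2L}\sum_{j\in\mathcal L}S_{ij}(u_j-\bar u)$.
> 3. Each $j\in\mathcal L$ broadcasts $w_j=\langle v_j\rangle$.
> 4. All nodes compute the symmetric part $G$ of $\frac1L\sum_{j\in\mathcal L}w_j(u_j-\bar u)^T$.
>
> **Output:** the projection $\tilde z_i$ of $G^{-1/2}(v_i-\bar w)$ onto $\mathbb B$, or $0$ if $G$ is not positive definite.

**Lemma 2.** Algorithm 1 sends at most $CL$ bits in expectation. There is an orthogonal matrix $O$, depending only on $z_1,\dots,z_{p+1}$ and $\mu$, such that the variables $\sqrt L\,|\tilde z_i-Oz_i|$ are tight, uniformly in $i$, $L$ and $N$.

*Proof.* Condition on $z_1,\dots,z_{p+1}$. Then $\mathbb E[u_j|z_j]=Fz_j+\text{const}$, where $F$ has rows $-2(z_a-z_{p+1})^T$ and is almost surely invertible.

Given also $z_i$, the pairs $(S_{ij},u_j)$, $j\in\mathcal L\setminus\{i\}$, are i.i.d. with bounded moments of each order. The covariance of $S_{ij}$ and $u_j$ is $F(b-2\Sigma z_i)$. Therefore
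$$v_i=F(\Sigma z_i-b/2)+e_i,\qquad \mathbb E|e_i|^2\le C/L.$$
In particular $\mathbb E|u_j|+\mathbb E|w_j|\le C$, which bounds the number of bits.

The rounding errors $w_j-v_j$ are bounded, and they are independent and centered given the earlier steps. Applying the Cauchy–Schwarz inequality to the terms in $e_j$, we find that $\bar w+Fb/2$ and $G-F\Sigma^2F^T$ have expected norm at most $C/\sqrt L$. The map $G\mapsto G^{-1/2}$ is locally Lipschitz on positive definite matrices. The claim follows with $O=(F\Sigma^2F^T)^{-1/2}F\Sigma$. ∎

### 3.3. Position refinement by row averages

We use the following standard dimension count.

**Lemma 3.** Let $\Theta$ be a semialgebraic set of dimension at most $D$. Let $Z\subset\Theta\times\mathbb R^p$ be a semialgebraic set whose fibers $Z_\theta$ all have empty interior. Then, for almost every $(x_1,\dots,x_{D+1})$, no fiber contains all the $x_a$.

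*Proof.* The exceptional tuples form the projection of a semialgebraic set of dimension at most $D+(D+1)(p-1)<(D+1)p$. ∎

Suppose that $\mu$ has full rank. Choose $K$ such that the differential of $\Phi=(r_1,\dots,r_K)$ is injective somewhere, and hence almost everywhere. Write $y_i=(y_{i,k}(1))_{k\le K}$.

> **Algorithm 2: Refinement, with parameters $L$ and $\rho$**
>
> 1. Run Algorithm 1.
> 2. Nodes $a=1,\dots,4$ broadcast $\tilde z_a$ and $y_a$, with $y_{a,k}$ clipped to $[0,R^{2k}]$, to precision $1/L$. Call these messages $\tilde z_a'$ and $y_a'$.
> 3. All nodes compute the same orthogonal matrix $\hat O$ minimizing $\sum_a|\Phi(\hat O\tilde z_a')-y_a'|$.
>
> **Output:** node $i$ minimizes $|\Phi(x)-y_i|$ over $|x-\hat O\tilde z_i|\le\rho$ and projects the result onto $\mathbb B$.

**Proposition 1.** If $\mu$ has full rank, then $B_N(C/\sqrt N)\le C$ for all large $N$.

*Proof.* Let $\Gamma$ be the compact group of orthogonal matrices $\gamma$ with $\Phi\circ\gamma=\Phi$. The orthogonal group has dimension at most 3. By Lemma 3, almost surely the continuous function
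$$\mathcal D(Q)=\sum_{a\le4}|\Phi(Qz_a)-\Phi(z_a)|$$
of an orthogonal matrix $Q$ vanishes exactly on $\Gamma$.

Let $L\to\infty$. The following limits hold in probability, uniformly in $i$ and in $N\ge L+p+1$. By (1) and Lemma 2, $\mathcal D(\hat OO)\to0$. So $\hat OO-\gamma\to0$, where $\gamma$ is a point of $\Gamma$ nearest to $\hat OO$. Hence $\hat O\tilde z_i-\gamma z_i\to0$.

Let $\mathcal E_\rho$ be the set of points $z$ such that $|\Phi(x)-\Phi(z)|\ge\rho|x-z|$ whenever $|x-z|\le2\rho$. This set is $\Gamma$-invariant, and $\mu(\mathcal E_\rho)\to1$ as $\rho\to0$. Fix $\rho$ with $\mu(\mathcal E_\rho)\ge1-\alpha/4$. Then fix $L$ with $\mathbb P(|\hat O\tilde z_i-\gamma z_i|>\rho)\le\alpha/4$.

Outside these two bad events, $\gamma z_i$ is feasible in the last minimization. The minimizer $x$ then satisfies
$$\rho\,|x-\gamma z_i|\le|\Phi(x)-\Phi(\gamma z_i)|\le2\,|y_i-\Phi(z_i)|.$$
By (1), the right side is at most $C/\sqrt N$ with probability at least $1-\alpha/4$. Projection onto $\mathbb B$ does not increase the error.

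Finally, abort the protocol when it exceeds a large constant number of bits. By Markov's inequality, this has probability at most $\alpha/4$. ∎

### 3.4. Main result

For a deficient law, the measurements of a node do not by themselves locate it along the curves of $V$. The next result limits how much a short transcript can help. Set $\Lambda_N=\ln N$ if $p=2$, and $\Lambda_N=1$ if $p=3$.

**Proposition 2.** If $\mu$ is deficient, then for $0<\varepsilon\le c$ and $N\ge C$,
$$B_N(\varepsilon)\ge c\min\Big\{N,\frac1{\varepsilon^2\Lambda_N}\Big\}-C\ln\frac1\varepsilon .$$

Appendix A contains the proof. It applies even if the bits come from a broadcaster who knows all the positions and all the measurements.

**Theorem 4.** In the model of Section 2, with $\mu$ known, the following holds for all large $N$.

1. If $\mu$ has full rank, then $B_N(C/\sqrt N)\le C$.
2. If $\mu$ is deficient, then for $C/\sqrt N\le\varepsilon\le c$,
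$$\frac{c}{\varepsilon^{2}\Lambda_N}-C\ln\frac1\varepsilon\ \le\ B_N(\varepsilon)\ \le\ \frac C{\varepsilon^2}.$$

In the second case, the centralized rate costs order $N$ bits if $p=3$, and between orders $N/\ln N$ and $N$ if $p=2$.

*Proof.* In view of Propositions 1 and 2, only the last upper bound remains. Run Algorithm 1 with $L$ a large multiple of $\varepsilon^{-2}$, and abort it after a large multiple of $L$ bits. Lemma 2 and Markov's inequality give accuracy $\varepsilon$. ∎

## 4. On-line localization with an unknown deployment law

Algorithm 2 needs the polynomials $r_k$. Moreover, the empirical law of the positions differs from $\mu$, so that averaging over time would not remove its error. We now let the network learn the polynomials of its own empirical law. In this section, $p=2$.

### 4.1. The algorithm

Let $\mathcal P$ be the set of triples $\Psi=(\Psi_1,\Psi_2,\Psi_3)$ given by the sum in (3) for $k=1,2,3$, where $(m_{jl})_{0\le j,l\le3}$ is any Hermitian matrix with $m_{00}=1$ and $m_{10}=0$. This is a real affine space of dimension 13.

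The noiseless row averages of all the nodes lie on one surface $\Psi(\mathbb R^2)\subset\mathbb R^3$, with $\Psi\in\mathcal P$. The algorithm recovers this surface, with its parametrization, from fourteen of its points.

Let $\mathcal K$ be the compact set of $(\Psi,x_1,\dots,x_{14})\in\mathcal P\times\mathbb B^{14}$ such that:

- $|m_{jl}|\le R^{j+l}$ for all $j,l$;
- $x_1$ is on the nonnegative horizontal axis;
- $x_2$ is in the closed upper half-plane.

> **Algorithm 3: On-line localization from row averages**
>
> **[Measures]** Each node $i$ updates $y_i=(y_{i,k}(n))_{k\le3}$ and discards its measurements. Sender identities are not used.
>
> **[Communication step]** When positions are requested, nodes $a=1,\dots,14$ broadcast $y_a$, with $y_{a,k}$ clipped to $[0,R^{2k}]$, to precision $(nN)^{-1/2}$. Call these messages $y_a'$.
>
> **[Local step]** All nodes compute the same minimizer $(\hat\Psi,\hat x_1,\dots,\hat x_{14})$ of $\sum_a|\Psi(x_a)-y_a'|^2$ over $\mathcal K$. Node $i$ outputs a minimizer $\hat z_i(n)$ of $|\hat\Psi(x)-y_i|$ over $\mathbb B$.

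The network sends 42 numbers, or $O(\log(nN))$ bits. Both minimizations are non-convex, but their dimensions do not depend on $n$ or $N$.

### 4.2. Convergence analysis

**Theorem 5.** Let $p=2$ and assume that $\det(b,\Sigma b)\neq0$. For almost every sequence of positions, there are isometries $T_N$ with the following property. For each node $i$, there are finite $C_i$ and $N_i$, depending on the positions, such that
$$\mathbb E\big[\,|\hat z_i(n)-T_Nz_i|^2\,\big|\,z\big]\le\frac{C_i}{nN}\qquad\text{for all }N\ge N_i\text{ and }n\ge1 .$$

Appendix B contains the proof. The hypothesis says that $b$ lies on no principal axis of $\Sigma$. It asks that one polynomial in the moments of orders two and three be nonzero. It fails for laws with a reflection or rotation symmetry.

## 5. Conclusion

For a known deployment law in our model, the trade-off between accuracy and communication exists precisely when distance profiles leave a direction undetermined. In all other cases, a bounded number of bits yields the centralized rate for a prescribed fraction of the nodes. For generic planar laws, the needed information about the law can itself be learned from fourteen messages.

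A factor $\log N$ remains between the planar bounds, and the lower bound uses $q<1$. We have not treated range-limited links. The results are asymptotic and we report no experiments. The constants can be large, because of the factor $e^{4k^2s^2}$ in the variances and because nearly symmetric deployments are ill-conditioned.

## Appendix A. Proof of Proposition 2

Take a protocol with $B$ bits and accuracy $\varepsilon$, and fix its internal randomness at a favorable value. The outputs lie in $\mathbb B$, so we may restrict $T$ to a compact set of isometries. Approximate $T$ within $\varepsilon$ on $\Omega$ by an element $T'$ of a net of size $C\varepsilon^{-6}$.

Let $W$ consist of the transcript and $T'$. Its entropy satisfies $H\le B+C\ln(1/\varepsilon)$. The estimate $T'^{-1}\hat z_i$ is a function of $W$ and row $i$. Say that it *succeeds* if it is within $2\varepsilon$ of $z_i$. The average success probability is at least $3/4$.

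### A.1. Reduction to an outside listener

Let $(A_j,\xi_j)_{j\le N}$ be fresh measurement variables, independent of $(W,z)$. Let $z_j^*=z_j$ if $A_j=1$, and let $z_j^*$ be an erasure symbol otherwise. Put $W_j=(W,z^*_{<j},z_{>j})$.

The positions are independent, so the chain rule for mutual information gives
$$I(W;z^*_{<j},z_{\ge j})-I(W;z^*_{\le j},z_{>j})=(1-q)\,I(z_j;W_j).$$
Summing over $j$, we obtain
$$\sum_jI(z_j;W_j)\le\frac H{1-q}. \tag{4}$$

We now modify the experiment of node $i$ three times.

First, let $\nu_i=(A_{ij},\xi_{ij})_{j\neq i}$. By independence, $\sum_iI(\nu_i;W,z)\le H$. By Pinsker's inequality, replacing $\nu_i$ with the fresh variables changes the average success probability by at most $\sqrt{H/N}$.

Second, success now depends only on $z_i$, on $(W,(z_j^*)_{j\ne i})$ and on the independent noises $\xi_j$. By data processing, $I(z_i;W,(z^*_j)_{j\ne i})\le I(z_i;W_i)$. By (4) and Pinsker's inequality, replacing $z_i$ with an independent point $x\sim\mu$ costs at most $C\sqrt{H/N}$ on average.

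Third, replace $\ln|x-z_j|$ with $\ell_x(z_j)$, where
$$\ell_x(z)=\ln\max(|x-z|,1/N).$$
This alters the data with probability at most $C/N$.

We are left with a listener at $x$ who sees at most $W$ and $Y_1,\dots,Y_N$. Here $Y_j=\ell_x(z_j)+s\xi_j$ if $A_j=1$, and $Y_j$ is erased otherwise. Let $P_x$ be the law of these data.

### A.2. One measurement

Let $V$ be as in (2), and fix $x\in\Omega$. For a random point $z$ and an independent standard Gaussian $\xi$, put
$$Y=\ell_x(z)+s\xi,\qquad U=s^{-1}\xi\;V(x)\cdot\nabla_x\ell_x(z).$$
Define $J_x(g)=\mathbb E\big[\mathbb E(U|Y)^2\big]$, computed when $z$ has law $g$.

**Lemma 6.** For every law $g\ll\mu$,
$$\int J_x(g)\,\mu(dx)\le C\Lambda_N\,\mathrm{KL}(g\|\mu).$$

*Proof.* Write $dg/d\mu=f^2$ with $f\ge0$. In this proof, expectations are taken with $z\sim\mu$. The law of $Y$ is then constant along the curves of $V$. Differentiating its density gives $\mathbb E(U|Y)=0$.

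With $\bar f=\mathbb E(f|Y)$, it follows that
$$\mathbb E(Uf^2|Y)^2=\mathbb E\big(U(f-\bar f)(f+\bar f)\,\big|\,Y\big)^2\le4\,\mathbb E\big(U^2(f-\bar f)^2\,\big|\,Y\big)\,\mathbb E(f^2|Y).$$
Set $v(Y)=\mathbb E(U^2|Y)$. Since $(\bar f-1)^2\le\mathbb E((f-1)^2|Y)$, we get
$$J_x(g)=\mathbb E\frac{\mathbb E(Uf^2|Y)^2}{\mathbb E(f^2|Y)}\le8\,\mathbb E\big[(U^2+v(Y))(f-1)^2\big]. \tag{5}$$

We claim that $v(y)\le C(e^{-2y}+1+y^2)$, uniformly in $x$ and $N$.

By convexity, we may choose the unit of length so that each $x\in\Omega$ is the apex of a cone in $\Omega$ of height 1 and fixed aperture. On $(-\ln N,\infty)$, the variable $\ell=\ell_x(z)$ then has a density at most $Ce^{p\ell}$. This density is at least $ce^{p\ell}$ on $(-\ln N,0]$. Also $U^2\le C\xi^2e^{-2\ell}$, and $U=0$ almost surely on $\{\ell=-\ln N\}$. Let $\varphi$ be the density of $s\xi$.

For $y\le0$, the substitution $a=\ell-y$ gives, with $a_0=-\ln N-y$,
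$$v(y)\le Ce^{-2y}\,\frac{\int_{a_0}^\infty a^2e^{(p-2)a}\varphi(a)\,da}{\int_{a_0}^{-y}e^{pa}\varphi(a)\,da}.$$
The interval in the denominator has length $\ln N\ge1$. If $a_0\le0$, this interval contains $0$, so the ratio is bounded. If $a_0>0$, use $a^2e^{-2a}\le1$ together with the Gaussian tail bound
$$\int_{a_0}^\infty e^{pa}\varphi(a)\,da\le C\int_{a_0}^{a_0+1}e^{pa}\varphi(a)\,da.$$
The ratio is again bounded.

For $y>0$, we have $U^2\le C(1+y^2)$ on $\{\ell\ge-1,\ Y=y\}$. The density of $Y$ at $y$ is at least $c\,\varphi(y+1)$. So the contribution of $\{\ell<-1\}$ to $v(y)$ is at most
$$\frac C{\varphi(y+1)}\int_{y+1}^\infty a^2\varphi(a)\,da\le C(1+y^2).$$
This proves the claim.

Since $\ell$ is bounded above, the claim yields $\mathbb E(U^2+v(Y)\,|\,z)\le Ce^{-2\ell_x(z)}$. For every $z$, we have $\int e^{-2\ell_x(z)}\mu(dx)\le C\Lambda_N$. Now integrate (5) in $x$ and use $\int(f-1)^2d\mu\le\mathrm{KL}(g\|\mu)$. ∎

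### A.3. All the measurements

Let $U_j=A_j\,s^{-1}\xi_j\,V(x)\cdot\nabla_x\ell_x(z_j)$. The law of $(W,z)$ does not depend on $x$. The score of $P_x$ in the direction $V(x)$ is therefore $M_N$, where
$$M_j=\mathbb E(U_1+\dots+U_j\,|\,\mathcal G_j),\qquad \mathcal G_j=\sigma(W,Y_{\le j},z_{>j}).$$
Write $\|\cdot\|$ for the $L^2$ norm, and let $\mathcal I(x)=\|M_N\|^2$ be the Fisher information.

The pair $(A_j,\xi_j)$ is independent of $(\mathcal G_{j-1},U_{<j})$, and $\mathcal G_j\subset\mathcal G_{j-1}\vee\sigma(A_j,\xi_j)$. Hence
$$M_j=\mathbb E(M_{j-1}+U_j\,|\,\mathcal G_j).$$
Let $\mathcal H_j=\sigma(W,Y_{<j},z_{>j})$. Split $M_{j-1}=M'+M''$ with $M'=\mathbb E(M_{j-1}|\mathcal H_j)$. Both $M''$ and $U_j$ are centered given $\mathcal H_j$.

On $\{A_j=0\}$ we have $\mathbb E(M''|\mathcal G_j)=0$. Thus
$$\|\mathbb E(M''|\mathcal G_j)\|\le\|A_jM''\|=\sqrt q\,\|M''\|.$$
By orthogonality and the Cauchy–Schwarz inequality,
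$$\|M_j\|^2\le\|M'\|^2+\big(\sqrt q\,\|M''\|+\|\mathbb E(U_j|\mathcal G_j)\|\big)^2\le\|M_{j-1}\|^2+\frac{\|\mathbb E(U_j|\mathcal G_j)\|^2}{1-q}.$$

Next, $\mathcal G_j\subset\sigma(W_j,Y_j,\xi_{<j})$, and $\xi_{<j}$ is independent of $(W_j,Y_j,U_j)$. Let $g_j$ be the conditional law of $z_j$ given $W_j$. Then
$$\|\mathbb E(U_j|\mathcal G_j)\|^2\le\|\mathbb E(U_j|W_j,Y_j)\|^2=q\,\mathbb E\,J_x(g_j).$$
The random law $g_j$ does not depend on $x$. Lemma 6 and (4) therefore give
$$\int\mathcal I(x)\,\mu(dx)\le C\Lambda_N\sum_jI(z_j;W_j)\le C\Lambda_NH. \tag{6}$$

### A.4. End of the proof

Choose a compact set $\Omega'$ in the interior of $\Omega$, with $\mu(\Omega')\ge0.99$, on which $V$ does not vanish. Let $x_t$ be the flow of $V$ started at $x\in\Omega'$. Take $h=C_1\varepsilon$, with $C_1$ a large constant. For small $\varepsilon$, the following hold:

- $|x_h-x|>4\varepsilon$ for all $x\in\Omega'$;
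- for $t\le h$, the image of $\mu|_{\Omega'}$ under $x\mapsto x_t$ is at most $C\mu$;
- the density of this image is within $0.01$ in $L^1$ of that of $\mu|_{\Omega'}$, because a smooth flow acts continuously on $L^1$.

For any estimator, let $\pi(x)$ be the probability under $P_x$ that it falls within $2\varepsilon$ of $x$. The success events at $x$ and $x_h$ are disjoint. The densities of $P_{x_t}$ are absolutely continuous in $t$, so
$$\pi(x)+\pi(x_h)\le1+\|P_x-P_{x_h}\|_{\rm TV}\le1+\int_0^h\sqrt{\mathcal I(x_t)}\,dt .$$
Integrating over $\Omega'$ and using (6) gives $\int\pi\,d\mu\le0.52+C\varepsilon\sqrt{\Lambda_NH}$. Adding the losses from A.1, we obtain
$$\frac34\le0.52+C\varepsilon\sqrt{\Lambda_NH}+C\sqrt{H/N}+\frac CN .$$
For large $N$, this forces $H\ge c\min\{N,\varepsilon^{-2}/\Lambda_N\}$. Since $H\le B+C\ln(1/\varepsilon)$, the proposition follows. ∎

## Appendix B. Proof of Theorem 5

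Let $\Phi=(r_1,r_2,r_3)$. Use coordinates $x=(X,Y)$ in which $\Sigma=\operatorname{diag}(\lambda_1,\lambda_2)$. Write $x^\perp=(-Y,X)$ and $\partial_\theta=x^\perp\cdot\nabla$. The hypothesis reads $(\lambda_2-\lambda_1)b_1b_2\ne0$.

### B.1. Rigidity of the surface

**Lemma 7.** Under this hypothesis:

1. For almost every $x$, $D\Phi(x)$ is injective and $\Phi^{-1}(\Phi(x))=\{x\}$.
2. If $\Psi\in\mathcal P$ and $\Phi(x)\in\Psi(\mathbb R^2)$ on a nonempty open set, then $\Psi=\Phi\circ O$ for an orthogonal matrix $O$.
3. If $\dot\Psi$ is a direction of $\mathcal P$ and $\dot\Psi(x)$ lies in the range of $D\Phi(x)$ on a nonempty open set, then $\dot\Psi$ is a constant multiple of $\partial_\theta\Phi$.

*Proof.* Put $f_k=\partial_\theta r_k$. We have
$$r_2=|x|^4+2(\operatorname{tr}\Sigma)|x|^2+4x^T\Sigma x-4b\cdot x+\text{const},$$
so $f_2=8(\lambda_2-\lambda_1)XY-4b_2X+4b_1Y$. In suitably translated coordinates $(u,v)$, this is a nonzero multiple of $uv-\kappa$ with $\kappa\ne0$. It is therefore irreducible over $\mathbb C$.

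We first show that $f_2$ and $f_3$ are coprime. Otherwise $f_3=f_2h$, and $\deg h\le2$ because $\deg f_3\le4$. The identity $\Delta r_3=36r_2$ gives
$$f_2\,\Delta h+2\nabla f_2\cdot\nabla h=36f_2 .$$
Evaluating at $u=v=0$ shows that the constant $\Delta h$ equals 36. Hence $vh_u+uh_v=0$. But the coefficient of $uv$ in this polynomial is $\Delta h$, a contradiction.

*Part 1.* Let $\zeta=X+iY$ and $\mathbb F=\mathbb C(X^2+Y^2)=\mathbb C(r_1)$, so that $\mathbb C(X,Y)=\mathbb F(\zeta)$. Over $\mathbb F$, each $r_k$ is a Laurent polynomial in $\zeta$, and $f_k=i\zeta\,dr_k/d\zeta$. By Lüroth's theorem, $\mathbb F(r_2,r_3)=\mathbb F(\psi)$ for a rational function $\psi$ of $\zeta$, of some degree $d$.

Suppose that $\psi$ ramifies at a point other than $0$ and $\infty$, over the algebraic closure of $\mathbb F$. Then $f_2$ and $f_3$ have a common zero at which $X^2+Y^2$ is transcendental over $\mathbb C$. This contradicts coprimality.

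So if $d\ge2$, the Riemann–Hurwitz formula forces $\psi$ to be totally ramified at $0$ and $\infty$. Then $\mathbb F(\psi)=\mathbb F(\zeta^d)$. This is impossible, because $b\ne0$ gives $r_2$ a nonzero term in $\zeta^1$.

Hence $d=1$, and $X$ and $Y$ are rational functions of $\Phi$. Taking real parts, we get a polynomial identity $x\,Q(\Phi(x))=P(\Phi(x))$, with real $P,Q$ and $Q\circ\Phi\not\equiv0$. Part 1 holds wherever $Q(\Phi(x))\ne0$.

*Part 2.* Since $\lambda_1\ne\lambda_2$, the coefficient of $\zeta^2$ in $r_2$ is a nonzero constant. Multiplying the Laurent expression of $r_2$ by $\zeta^2$ shows that $\zeta$ is integral over $\mathbb C[r_1,r_2]$. The same holds for $X-iY$. Thus $X$ and $Y$ are integral over $\mathbb R[\Phi]$.

Every polynomial relation among the components of $\Psi$ also holds for $\Phi$. This gives a surjection $\mathbb R[\Psi]\to\mathbb R[\Phi]$. It is an isomorphism, because the target has transcendence degree 2 and the source is a domain of transcendence degree at most 2.

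Its inverse extends to an embedding of $\mathbb R(\Phi)=\mathbb R(X,Y)$ into $\mathbb R(X,Y)$. The images $\chi=(\chi_1,\chi_2)$ of $(X,Y)$ are integral over $\mathbb R[X,Y]$, hence are polynomials, and $\Psi=\Phi\circ\chi$. The first component of this identity reads $|\chi(x)|^2=|x|^2+\text{const}$. Leading terms of real squares cannot cancel, so $\chi$ is affine. The same equation then shows that $\chi$ is linear and orthogonal.

*Part 3.* We have $\dot\Psi=D\Phi\,V$ for a rational vector field $V$. Since $\det(\nabla r_1,\nabla r_k)=2f_k$, Cramer's rule shows that $f_2V$ and $f_3V$ are polynomial. By coprimality, $V$ is polynomial.

Now $2x\cdot V=\dot\Psi_1$ is constant, and it vanishes at the origin. So $V=g\,x^\perp$ for a polynomial $g$. Finally, $\dot\Psi_2=gf_2$ has degree at most 2, so $g$ is constant. ∎

### B.2. Stability

We use the following elementary fact.

**(S)** Let $F_N\to F$ locally in $C^1$ on a finite-dimensional affine space, and let $\omega_N\to\omega$ in a compact set $\mathcal C$. Suppose that $DF(\omega)$ is injective and that no other point of $\mathcal C$ has the value $F(\omega)$. Then, for some finite $C'$ and all large $N$,
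$$|\omega'-\omega_N|\le C'\,|F_N(\omega')-F_N(\omega_N)|\qquad\text{for all }\omega'\in\mathcal C .$$

Indeed, suppose that the ratio $|F_N(\omega_N')-F_N(\omega_N)|/|\omega_N'-\omega_N|$ tends to zero along a subsequence. Then $\omega_N'\to\omega$. Any limit point of $(\omega_N'-\omega_N)/|\omega_N'-\omega_N|$ is a unit vector in the kernel of $DF(\omega)$, which is impossible.

Let $T_N$ be the isometry that sends the empirical barycenter to the origin, $z_1$ to the positive horizontal axis and $z_2$ to the upper half-plane. Define
$$\Psi^N_k(x)=\frac1N\sum_j|x-T_Nz_j|^{2k},\qquad \omega_N=(\Psi^N,T_Nz_1,\dots,T_Nz_{14})\in\mathcal K .$$
Almost surely, $T_N$ converges to an orthogonal map $O$, and
$$\omega_N\to\omega=(\Phi\circ O^{-1},Oz_1,\dots,Oz_{14}).$$

Let $F(\Psi,x_1,\dots,x_{14})=(\Psi(x_a))_{a\le14}$, defined on the affine space where $x_1$ is horizontal. We check that the hypotheses of (S) hold almost surely, using Lemma 3 with $D=13$.

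*Uniqueness.* Suppose that a point $(\Psi,x_1,\dots,x_{14})$ of $\mathcal K$ has the value $F(\omega)$. Then $\Phi(z_a)\in\Psi(\mathbb R^2)$ for all $a\le14$. Apply Lemma 3 to the elements of $\mathcal P$ outside the orthogonal orbit of $\Phi$. By Lemma 7(2), $\Psi=\Phi\circ O'$ for an orthogonal $O'$. Lemma 7(1) gives $O'x_a=z_a$. The constraints on $x_1$ and $x_2$ force $O'=O^{-1}$.

*Injectivity of the differential.* Write $\Psi^\infty=\Phi\circ O^{-1}$. A kernel vector satisfies
$$\dot\Psi(Oz_a)+D\Psi^\infty(Oz_a)\,\dot x_a=0\qquad\text{for all }a\le14 .$$
Lemmas 3 and 7(3), applied to $\dot\Psi\circ O$, give $\dot\Psi=g\,\partial_\theta\Psi^\infty$ for a constant $g$. Lemma 7(1) then gives $\dot x_a=-g\,(Oz_a)^\perp$. Since $\dot x_1$ is horizontal, $g=0$.

From here on, constants may depend on the positions. Put
$$e_i=y_i-\Psi^N(T_Nz_i),\qquad e'=(y_a')_{a\le14}-F(\omega_N).$$
Clipping does not increase the errors. By (1) and the rounding precision, the conditional second moments of $e_i$ and $e'$ are at most $C/(nN)$.

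The minimizer $\hat\omega$ in Algorithm 3 satisfies $|F(\hat\omega)-F(\omega_N)|\le2|e'|$. By (S), for large $N$,
$$\delta:=\sup_{\mathbb B}|\hat\Psi-\Psi^N|\le C'|e'| .$$
Comparing $\hat z_i(n)$ with the feasible point $T_Nz_i$ gives
$$|\Psi^N(\hat z_i(n))-\Psi^N(T_Nz_i)|\le2\delta+2|e_i| .$$
By Lemma 7(1), almost surely (S) also applies to the maps $\Psi^N$ on $\mathbb B$, at the points $T_Nz_i\to Oz_i$. Hence
$$|\hat z_i(n)-T_Nz_i|\le C_i'\,(|e'|+|e_i|)$$
for all $N\ge N_i$ and all $n$. Squaring and taking conditional expectations proves the theorem. ∎

## References

[1] G. Morral, P. Bianchi, Distributed on-line multidimensional scaling for self-localization in wireless sensor networks, arXiv:1503.05298.

[2] Y. Shang, W. Ruml, Y. Zhang, M. Fromherz, Localization from mere connectivity, in: ACM MobiHoc, 2003.

[3] S. Vishwanath, E. Arias-Castro, Minimax optimality of classical scaling under general noise conditions, arXiv:2502.00947.

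[4] J. Costa, N. Patwari, A. Hero, Distributed weighted-multidimensional scaling for node localization in sensor networks, ACM Transactions on Sensor Networks 2 (2006).

[5] S. Korada, A. Montanari, S. Oh, Gossip PCA, in: ACM SIGMETRICS, 2011.

[6] K. Rajawat, S. Kumar, Stochastic multidimensional scaling, arXiv:1612.07089.

[7] V. de Silva, J. Tenenbaum, Sparse multidimensional scaling using landmark points, technical report, Stanford University, 2004.

[8] F. Mémoli, Gromov–Wasserstein distances and the metric approach to object matching, Foundations of Computational Mathematics 11 (2011).

[9] F. Mémoli, T. Needham, Gromov–Monge quasi-metrics and distance distributions, arXiv:1810.09646.

[10] Y. Hur, Y. Khoo, Robust point matching with distance profiles, arXiv:2312.12641.

[11] M. Boutin, G. Kemper, On reconstructing $n$-point configurations from the distribution of distances or areas, Advances in Applied Mathematics 32 (2004).

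[12] Y. Han, A. Özgür, T. Weissman, Geometric lower bounds for distributed parameter estimation under communication constraints, arXiv:1802.08417.

[13] L. Barnes, A. Özgür, Fisher information and mutual information constraints, in: IEEE ISIT, 2021.

[14] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz, Communication complexity of estimating correlations, in: ACM STOC, 2019.

[15] A. Weiss, On the suboptimality of rate–distortion-optimal compression: fundamental accuracy limits for distributed localization, arXiv:2603.23006.

[16] A. Samorodnitsky, On the entropy of a noisy function, IEEE Transactions on Information Theory 62 (2016).

[17] Y. Polyanskiy, Y. Wu, Strong data-processing inequalities for channels and Bayesian networks, in: Convexity and Concentration, Springer, 2017.
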